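# Centrality Consistency: A Short Proof from a Sum of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu (2026) proves that, under uniform annotation noise, eigenvector centrality in the annotator disagreement graph is strictly increasing in the error rate and can be estimated consistently. That proof invokes the Perron–Frobenius theorem, the Davis–Kahan theorem and Hoeffding's inequality. We give a short proof that needs none of them and never refers to a second eigenvalue. Its main observation is that, on vectors whose entries sum to zero, the quadratic form of the disagreement matrix is *minus a sum of squares*. Once centralities are scaled to sum to one, the estimation error is such a vector, and both uniqueness and convergence follow by taking an inner product. The same lines give an explicit error bound that does not depend on the number of annotators and allows them to be arbitrarily correlated.

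## 1. Introduction

When true labels are unavailable, annotators must be judged by comparison with one another. The Disagreement Graph Networks of Zhu (2026) do this by recording how often each pair disagrees and computing the dominant eigenvector of the resulting matrix. Theorem 1 of that paper justifies the method through three claims: a formula for the expected disagreement, strict monotonicity of the eigenvector in the error rates, and convergence of its empirical version.

The original proof treats the expected disagreements as a general nonnegative matrix. Perron–Frobenius theory supplies a unique positive eigenvector and a spectral gap, and Davis–Kahan turns the gap into stability. Disagreement matrices, however, have a property that makes this route unnecessary: their quadratic form is nonpositive on the hyperplane $\sum_i d_i=0$. To use it, we scale both the true and the empirical eigenvector to have sum one, so that their difference lies in that hyperplane.

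**Scope of claims.** We prove all three claims under the original hypotheses. Strict monotonicity requires at least three annotators, a condition that the original uses without stating and that cannot be removed (Remark 1). The main simplification concerns uniqueness and convergence. The ordering step is a shorter form of Zhu's own comparison of two rows.

The contributions are:

1. **A short proof** (§5.1) of the whole theorem, using only Rayleigh's principle, Cauchy–Schwarz and the weak law of large numbers.
2. **An error bound** (§5.2), obtained as a by-product, that involves no spectral gap and no noise model.

## 2. Related Work

**Annotator models.** Uniform noise is the one-parameter case of the model of Dawid and Skene (1979). We use its description as "know or guess", which underlies MACE (Hovy et al., 2013) and which Zhu (2026) uses for an EM algorithm, though not in the proof. The resulting product form of pairwise agreement is known: see Parisi et al. (2014) for two classes and Ma et al. (2019, Lemma 7) for several. Those papers recover a rank-one factor rather than the centrality studied here. The only earlier proof of the centrality theorem that we know is Zhu's.

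**Centrality and dominance.** Comparing two rows of an eigen-equation is a standard device. For unweighted graphs, Schoch and Brandes (2016) show that the usual centralities respect neighborhood inclusion. Taking absolute values in the Rayleigh quotient to obtain a nonnegative eigenvector is also classical; see Ninio (1976). We borrow both ideas.

**Negative type and perturbation.** A distance matrix whose form is nonpositive on sum-zero vectors is said to be of *negative type*, a condition going back to Schoenberg (1935). It is well known that Hamming-type distances satisfy it and that it permits only one positive eigenvalue (Deza and Laurent, 1997). Steinerberger (2022) studies dominant eigenvectors of distance matrices. Bounding an eigenvector error by a residual is the idea behind Davis and Kahan (1970), and Vu and Lei (2012) give a variational alternative. Both take a spectral gap as input. What we add is to run the residual argument on the sum-zero hyperplane, where the required inequality can be read off the entries of the matrix.

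## 3. Problem Formulation

**Setup.** There are $M\ge2$ annotators and $K\ge2$ classes. Item $t$ has true label $y_t$. The assignment of annotators to items is fixed, and $A_{it}$ is the label that annotator $i$ gives to an assigned item $t$. Annotators $i$ and $j$ share $n_{ij}$ items.

**Annotator model.** Labels are independent given the truth, and annotator $i$ has error rate $f_i$:

$$
\mathbb P(A_{it}=c)=\begin{cases}1-f_i, & c=y_t,\\ f_i/(K-1), & c\ne y_t.\end{cases}\tag{1}
$$

We write $q=(K-1)/K$ for the error rate of a uniform guess, and $\|\cdot\|$ for the Euclidean norm.

**Goal.** The aim is to recover the order of the $f_i$ without seeing any $y_t$.

## 4. The Disagreement Graph and Its Centrality

**Definition 1 (Disagreement matrices).** *Let $\hat\omega_{ij}$ be the fraction of their shared items on which $i$ and $j$ disagree, and let $\omega^*_{ij}$ be their probability of disagreeing on a shared item. Set $\hat\Omega=(\hat\omega_{ij})$ and $\Omega^*=(\omega^*_{ij})$.*

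Both matrices are symmetric and nonnegative, with zero diagonal.

**Eigenvector centrality.** *Rayleigh's principle* states that, for a real symmetric matrix $W$, the maximum of $R_W(x)=x^\top Wx/\|x\|^2$ is the largest eigenvalue, and the maximizers are its eigenvectors. If $W$ has nonnegative entries, then $|R_W(x)|\le R_W(|x|)$. Hence that eigenvalue is also largest in modulus and has a nonnegative eigenvector.

Let $(\lambda^*,v^*)$ and $(\hat\lambda,\hat v)$ be any such dominant eigenpairs of $\Omega^*$ and $\hat\Omega$, scaled so that

$$
\sum_i v^*_i=\sum_i\hat v_i=1 .
$$

Uniqueness is not assumed. The scaling loses nothing: $x\mapsto x/\|x\|$ is continuous on such vectors and preserves the order of entries, so the theorem below holds equally for unit eigenvectors.

## 5. Theoretical Analysis

### 5.1. Centrality Consistency

**Assumption 1 (Uniform noise, better than chance).** *Model (1) holds with $0<f_i<q$ for all $i$, and $n_{ij}\to\infty$ for every pair.*

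Zhu also asks that the error rates are not all equal, which we do not need.

**Theorem 1 (Centrality Consistency; Zhu, 2026).** *Under Assumption 1:*

*(a) For $i\neq j$, $\ \omega^*_{ij}=f_i+f_j-\frac{K}{K-1}f_if_j$.*

*(b) If $M\ge3$, then $f_i>f_j$ implies $v^*_i>v^*_j$.*

*(c) The eigenvalue $\lambda^*$ is simple, so $v^*$ is unique, and $\hat v\to v^*$ in probability.*

*Proof.* We drop the stars.

*Step 1 (Know or guess).* Put $\theta_i=1-f_i/q\in(0,1)$. Let annotator $i$ know the true label with probability $\theta_i$ and otherwise guess uniformly among all $K$ classes. Each wrong label then has probability $(1-\theta_i)/K=f_i/(K-1)$, so this is model (1). Two annotators who both know agree. If either guesses, they disagree with probability $q$. Therefore

$$
\omega_{ij}=q\,(1-\theta_i\theta_j)=f_i+f_j-f_if_j/q\qquad(i\ne j).\tag{2}
$$

*Step 2 (Ordering).* The entries (2) are positive, so $\lambda>0$. No $v_k$ vanishes, since otherwise $0=\lambda v_k=\sum_{l\ne k}\omega_{kl}v_l>0$.

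Let $M\ge3$ and $f_i>f_j$. Then $\theta_i<\theta_j$, so $\omega_{ik}>\omega_{jk}$ for every third annotator $k$. If $v_i\le v_j$, then comparing term by term gives the contradiction

$$
\lambda v_i=\omega_{ij}v_j+\sum_{k\ne i,j}\omega_{ik}v_k\;>\;\omega_{ij}v_i+\sum_{k\ne i,j}\omega_{jk}v_k=\lambda v_j .
$$

*Step 3 (Uniqueness and convergence).* Whenever $\sum_i d_i=0$, formula (2) and the zero diagonal give

$$
d^\top\Omega d=-q\Big(\sum_i\theta_id_i\Big)^2-q\sum_i(1-\theta_i^2)\,d_i^2\;\le\;0.\tag{3}
$$

If $\Omega x=\lambda x$, take $d=x-(\sum_ix_i)\,v$. Then $\lambda\|d\|^2=d^\top\Omega d\le0$, so $x$ is a multiple of $v$. Thus $\lambda$ is simple.

Now take $d=\hat v-v$, and let $\varepsilon=\|\hat\Omega-\Omega\|_F$. The two Rayleigh quotients differ everywhere by at most $\varepsilon$, so their maxima satisfy $|\lambda-\hat\lambda|\le\varepsilon$. The two eigen-equations give

$$
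\lambda d-\Omega d=(\lambda-\hat\lambda)\,\hat v+(\hat\Omega-\Omega)\,\hat v .
$$

Taking the inner product with $d$ and using (3) yields $\lambda\|d\|^2\le2\varepsilon\|\hat v\|\,\|d\|$. Hence

$$
\|\hat v-v\|\;\le\;\frac{2\varepsilon}{\lambda}\,\|\hat v\|\;\le\;\frac{2\varepsilon}{\lambda}.\tag{4}
$$

Each $\hat\omega_{ij}$ is an average of $n_{ij}$ independent Bernoulli$(\omega_{ij})$ variables, so $\varepsilon\to0$ in probability by the weak law of large numbers. ∎

**Remark 1.** *Part (b) is false for $M=2$. In that case $\Omega^*=\omega^*_{12}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so $v^*=(\frac12,\frac12)$ whatever the error rates. The original proof also needs $M\ge3$, because the sum in its Equation (14) is otherwise empty. Theorem 1 therefore covers every case in which the original statement is true.*

### 5.2. An Error Bound for Correlated Annotators

This subsection is not needed for Theorem 1. Step 3 used the noise model only to obtain $\lambda>0$ and the sign in (3), and that sign holds for every disagreement matrix.

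**Assumption 2 (Arbitrary dependence within an item).** *The vectors $Z_t\in\{1,\dots,K\}^M$ are independent across items, and $A_{it}=Z_{it}$ whenever $i$ is assigned to $t$. The probabilities $\omega^*_{ij}=\mathbb P(Z_{it}\ne Z_{jt})$ do not depend on $t$, and their average $\bar\omega=M^{-2}\sum_{i,j}\omega^*_{ij}$ is positive.*

**Proposition 2 (Finite-sample error).** *Under Assumption 2, $\lambda^*$ is simple. If every pair shares at least $m\ge1$ items, then*

$$
\mathbb E\big[\sin^2\angle(\hat v,v^*)\big]\;\le\;\frac{4}{\bar\omega\,m}.
$$

*Proof.* The short argument is in Appendix A. ∎

**Remark 2.** *The original appendix obtains an error of order $m^{-1/2}$, with a constant involving an unestimated spectral gap. The shorter proof keeps this rate and makes the constant explicit.*

## 6. Discussion and Limitations

The table lists what each proof uses for each task.

| Task | Zhu (2026) | This paper |
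|---|---|---|
| Disagreement formula | Sum over classes, then expand and regroup | Two cases: both know, or one guesses |
| Positive eigenvector | Perron–Frobenius | Absolute values and one row of the eigen-equation |
| Strict ordering | Factored identity for the difference of two rows | Termwise comparison of the same rows |
| Uniqueness | Perron–Frobenius | Inequality (3) |
| Stability | Spectral gap and Davis–Kahan | Inequality (3) again |
| Sampling error | Law of large numbers and Hoeffding | Law of large numbers |

The saving does not come from reproving the general theorems in the text. Inequality (3) fails for general nonnegative symmetric matrices. Here it holds by inspection, and it removes the need for irreducibility, an eigenbasis or any information about the rest of the spectrum.

**Limitations.** *(i)* Like the original, the theorem requires every pair of annotators to share many items. *(ii)* Proposition 2 concerns estimation only. For correlated annotators, $v^*$ need not order the error rates. *(iii)* We do not address the label-aggregation bound or the experiments in Zhu (2026).

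## 7. Conclusion

The centrality consistency theorem follows from the single formula $\omega^*_{ij}=q(1-\theta_i\theta_j)$. The formula orders the rows of the matrix, which orders the eigenvector. It also makes the quadratic form minus a sum of squares on sum-zero vectors, which makes the eigenvector unique and stable.

## Impact Statement

This note concerns the proof of an existing guarantee. Anyone using centrality to assess workers should bear in mind that the ranking is guaranteed only for independent annotators who do better than chance.

## References

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation III. *SIAM Journal on Numerical Analysis*, 7(1):1–46.

Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1):20–28.

Deza, M. M. and Laurent, M. (1997). *Geometry of Cuts and Metrics*. Springer.

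Hovy, D., Berg-Kirkpatrick, T., Vaswani, A., and Hovy, E. (2013). Learning whom to trust with MACE. In *Proceedings of NAACL-HLT*, pages 1120–1130.

Ma, Y., Olshevsky, A., Saligrama, V., and Szepesvári, C. (2019). Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. *arXiv:1904.11608*.

Ninio, F. (1976). A simple proof of the Perron–Frobenius theorem for positive symmetric matrices. *Journal of Physics A*, 9:1281–1282.

Parisi, F., Strino, F., Nadler, B., and Kluger, Y. (2014). Ranking and combining multiple predictors without labeled data. *Proceedings of the National Academy of Sciences*, 111(4):1253–1258.

Schoch, D. and Brandes, U. (2016). Re-conceptualizing centrality in social networks. *European Journal of Applied Mathematics*, 27(6):971–985.

Schoenberg, I. J. (1935). Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert". *Annals of Mathematics*, 36:724–732.

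Steinerberger, S. (2022). The first eigenvector of a distance matrix is nearly constant. *arXiv:2205.15920*.

Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. In *Proceedings of AISTATS*. arXiv:1202.0786.

Zhu, K. (2026). DGN: Disagreement Graph Networks for learning from multiple annotators. In *Trustworthy AI for Good Workshop, ICML*.

## A. Proof of Proposition 2

**Roadmap.** We check the two facts that Step 3 of Theorem 1 needs, and then take expectations in (4). Stars are again dropped.

**Step 1: The sum of squares.** Let $Z$ be the label vector of any one item. For all $i,j$, including $i=j$, we have $\omega_{ij}=1-\sum_c\mathbb P(Z_i=Z_j=c)$. So whenever $\sum_id_i=0$,

$$
d^\top\Omega d=-\,\mathbb E\sum_{c=1}^K\Big(\sum_{i:\,Z_i=c}d_i\Big)^2\le0 .
$$

Also $\lambda\ge R_\Omega(\mathbf 1)=M\bar\omega>0$. The proofs of simplicity and of (4) now apply unchanged.

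**Step 2: Expectation.** The distance from $\hat v$ to the line spanned by $v$ is $\|\hat v\|\sin\angle(\hat v,v)$, and it is at most $\|\hat v-v\|$. By (4),

$$
\sin\angle(\hat v,v)\le\frac{2\varepsilon}{\lambda}\le\frac{2\varepsilon}{M\bar\omega}.
$$

Finally,

$$
\mathbb E\,\varepsilon^2=\sum_{i\ne j}\frac{\omega_{ij}(1-\omega_{ij})}{n_{ij}}\le\frac{M^2\bar\omega}{m},
$$

so $\mathbb E[\sin^2\angle(\hat v,v)]\le 4/(\bar\omega m)$. ∎
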